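# Few switches suffice: shortest path reoptimization for a nearby origin under random arc costs

Claude

*Autonomous unpublished manuscript*

## Abstract

When the origin of a shortest path tree changes from $r$ to $s$, each new shortest path consists of pieces of the old tree, joined by arcs that we call switches. We ask how many switches a single path can have. With arbitrary costs the answer is linear in the number $n$ of nodes, even for adjacent origins.

Suppose instead that the costs are independent and nonnegative, with densities at most $\phi$, on any strongly connected digraph with in-degrees at most $d$. We prove that, with high probability, every new shortest path has $O((1+d\phi\rho)\log^2 n\log d)$ switches, where $\rho$ is the round-trip distance between the origins. For Laplace perturbations of scale $\sigma$, with nominal costs larger than $\sigma$ by a logarithmic factor, the bound is $O(\rho/\sigma)$, and this is tight.

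Under the density assumption, a dual algorithm then changes the origin with near-linear work, and in polylogarithmic parallel time whenever $d\phi\rho$ is polylogarithmic. In contrast, the subtree hanging algorithm of Nguyen, Pallottino and Scutellà may need $\Omega(n^{2/3})$ expected iterations when $d$, $\phi$ and $\rho$ are bounded.

## 1 Moving many subtrees at once

The classical methods for a change of origin work on the reduced costs left by the previous computation, and transfer one subtree of the old tree at a time ([Florian, Nguyen and Pallottino, 1981] and [Gallo and Pallottino, 1982]). Nguyen, Pallottino and Scutellà (1999) gave conditions under which several subtrees can be transferred together. Their bound on the number of iterations is still $n$, and it is natural to ask how much can be gained by treating subtrees in parallel.

The relevant quantity is the number of arcs which change *along one path*, since each such change depends on the previous one. The *total* number of changes is well studied, notably for planar graphs ([Klein, 2005] and [Cabello, Chambers and Erickson, 2013]), but the number along one path does not seem to have been considered. The nearest combinatorial statement is the restoration lemma of Afek et al. (2002). It concerns edge failures in undirected graphs, and takes its pieces from the trees of many origins.

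For arbitrary costs the old tree can be useless. Indeed, add to any instance a node $r$, with zero cost arcs towards all the nodes and very expensive arcs back: its tree is a star, known in advance. We therefore keep the graph arbitrary and make the costs random, in the spirit of smoothed analysis [Spielman and Teng, 2004].

For costs uniform in $[0,1]$, the $\Delta$-stepping algorithm of Meyer and Sanders (2003) computes a tree from scratch in average parallel time $O(d\Lambda\log n+\log^2 n)$, where $d$ is the maximum degree and $\Lambda$ is the largest distance from the origin. For arbitrary polynomially bounded nonnegative integer costs, near-linear work is achieved in parallel time $n^{1/2+o(1)}$ ([Cao and Fineman, 2023] and [Rozhoň et al., 2023]). The improvements of Ashvinkumar et al. (2026) and Hoppenworth et al. (2026) leave this exponent unchanged on sparse graphs.

We show that, up to logarithmic factors, the old tree allows one to replace $\Lambda$ in the bound of Meyer and Sanders by the round-trip distance $\rho$ between the origins. This holds for all independent nonnegative costs with bounded densities. If the costs lie in $[0,1]$ and the origins are joined by arcs in both directions, then $\rho\le2$, however large the network is.

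The proofs lower the cost of one arc of a shortest path, and compare the probabilities before and after. Modifications of this kind, and the path counting in Property 3, are standard in first passage percolation (see [van den Berg and Kesten, 1993]). The closest result we know there is due to Dembin, Elboim and Peled (2024): under suitable hypotheses, shortest paths of the square lattice which stay close for long must meet. Our argument uses neither lattice geometry nor identically distributed costs.

After the problem is stated in Section 2, the switches are counted in Section 3. The algorithm is described in Section 4, and the lower bounds in Section 5.

## 2 The change of origin under random costs

### 2.1 Reduced costs and switches

Let $G=(N,A)$ be a strongly connected digraph with $n\ge3$ nodes, $m$ arcs and arc costs $c_e$. Let $d\ge2$ be an upper bound on the in-degrees. Parallel arcs are allowed, with $m\le n^{O(1)}$ in the running time bounds. Paths are simple, and $\log$ has base 2.

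Assume for the moment that the costs are positive and the shortest paths unique. Let $T_r$ be the shortest path tree of the old origin $r$, and put

$$\pi_j=\mathrm{dist}(r,j),\qquad \bar c_{ij}=c_{ij}+\pi_i-\pi_j .$$

The reduced cost $\bar c_{ij}$ is zero on the arcs of $T_r$ and, by uniqueness, positive on all the others. We write $c(P)$ and $\bar c(P)$ for the sums along a path $P$.

For a new origin $s\ne r$, let

$$\rho=\mathrm{dist}(r,s)+\mathrm{dist}(s,r),\qquad D_j=\mathrm{dist}(s,j)+\pi_s-\pi_j .$$

Thus $D_j$ is the least reduced cost of a path from $s$ to $j$. It does not decrease along $T_s$, and does not increase along $T_r$. Hence

$$0\le D_j\le D_r=\rho,\qquad\text{and}\qquad \bar c(P)\le\rho\ \text{ for every path } P \text{ of } T_s. \tag{1}$$

**Definition 1:** A *switch* of a path $P$ is an arc of $P$ which does not belong to $T_r$. The number of switches of $P$ is denoted by $K_r(P)$.

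As an example, consider the *comb* with $k\ge2$ teeth. Its nodes are $r$ and $s=u_0,u_1,\dots,u_k$. Given $\sigma>0$, put $b=8\sigma k$. For $1\le i\le k$, the arcs are:

- $(r,s)$, $(s,r)$, $(u_k,r)$ and $(u_{i-1},u_i)$, of cost $b$;
- $(r,u_i)$, of cost $b+i(b-8\sigma)$.

Here $T_r$ is a star, $\rho=2b$, and each arc $(u_{i-1},u_i)$ has reduced cost $8\sigma$. So $(u_0,\dots,u_k)$ is a shortest path with $n-2$ switches, although $r$ and $s$ are adjacent.

### 2.2 The cost models

From now on the costs are independent random variables. The cost $c_e$ has density $f_e$ and distribution function $F_e$, which may differ from arc to arc. Distinct paths with the same ends then have distinct costs almost surely.

In the *bounded density model*, due to Beier and Vöcking (2004), $c_e\ge0$ and $f_e\le\phi$ for every arc. No upper bound on the costs is required.

In the *Laplace model*, $f_e(t)=\frac1{2\sigma}\exp(-|t-b_e|/\sigma)$, where the nominal costs satisfy $b_e\ge\sigma\ln(mn^2)$. In this model

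$$f_e(t)\le F_e(t)/\sigma\qquad\text{for all real } t. \tag{2}$$

Moreover, each cost is below $\sigma\ln n$ with probability at most $1/(2mn)$. Negative costs are unlikely but possible, so a path is called *shortest* when no simple path with the same ends is cheaper.

## 3 The number of switches of a shortest path

### 3.1 Basic properties

Let $P=(v_0,\dots,v_h)$ be a path with arcs $e_1,\dots,e_h$, and let $P[i,j]$ be its subpath from $v_i$ to $v_j$. Let $a_i$ be the least cost of a path from $r$ to $v_i$ which uses no arc of $P$, with $a_i=\infty$ if there is none.

Call the pair $(r,P)$ *admissible* if $a_0<\infty$; this does not depend on the costs. For an admissible pair define

$$X_i=a_0+c(P[0,i])-a_i,\qquad 0\le i\le h. \tag{3}$$

Thus $X_0=0$, and $X_i$ is the saving obtained by joining $P$ at $v_i$ rather than at $v_0$.

**Definition 2:** A node $v_j$ is an *entry* of $P$ if the path of $T_r$ from $r$ to $v_j$ contains no other node of $P$.

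Every path has an entry. If we delete the part of $P$ which precedes its first entry, all the entries of $P$ are entries of the remaining path.

**Property 1:** Let the costs be positive and the shortest paths unique, and let $P$ be a shortest path.

(a) If $e_i$ is a switch, there is an entry $v_j$ with $j\ge i$ and $c(P[i,j])\le\bar c(P[i,j])$.

(b) If $v_0$ is an entry, then $(r,P)$ is admissible and $X_i\le\bar c(P[0,i])$ for all $i$, with equality when $v_i$ is an entry.

**Proof:** (a) Let $v_j$ be the first node of $P$ met by the tree path from $r$ to $v_i$. It is an entry. If $j<i$, uniqueness forces the tree path to continue along $P[j,i]$, and $e_i$ is not a switch. So $j\ge i$. Since $v_j$ lies on the tree path to $v_i$,

$$\bar c(P[i,j])-c(P[i,j])=\pi_{v_i}-\pi_{v_j}\ge0 .$$

(b) We have $a_i\ge\pi_{v_i}$, with equality at the entries, and in particular at $v_0$. Substitute in (3). $\diamondsuit$

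The values $X_i$ are easier to handle than the reduced costs, because they depend on the costs of $P$ in a simple way.

**Property 2:** Lowering the cost of $e_t$ by $y>0$ leaves $X_i$ unchanged for $i<t$, and lowers it by $y$ for $i\ge t$. If $P$ was a shortest path, it remains one. Furthermore,

$$\sum_{(r,P)\text{ admissible}}\Pr(P\text{ is shortest})\le n^3. \tag{4}$$

**Proof:** The values $a_i$ do not depend on the costs of $P$. The cost of $P$ falls by $y$, and that of any other simple path by at most $y$. Finally, there are $n$ choices of $r$, and almost surely there are exactly $n^2$ shortest paths, including the trivial ones. $\diamondsuit$

### 3.2 Bounded densities

In the bounded density model, set

$$\varepsilon=\frac1{8d},\qquad \eta=\frac{\varepsilon}{\phi},\qquad \beta=\frac1{\log(8d)},$$

$$R=\lceil3\log n\rceil,\qquad J=\left\lceil\frac{5\log n}{\beta}\right\rceil,\qquad \kappa=2RJ=O(\log^2n\log d).$$

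We represent the costs as $c_e=q_e(U_e)$, where $q_e$ is the quantile function of $F_e$ and the vector $U$ is uniform in $(0,1)^m$.

Call an arc *loose* if $U_e>\varepsilon$. The function $F_e$ is $\phi$-Lipschitz, with $F_e(0)=0$ and $F_e(q_e(u))=u$. Therefore a loose arc costs more than $\eta$, and subtracting $\varepsilon$ from its coordinate $U_e$ lowers its cost by at least $\eta$.

**Property 3:** With probability at least $1-n^{-2}$, every path with $R$ arcs has at least $\beta R$ loose arcs.

**Proof:** There are at most $nd^R$ such paths. Each of them fails with probability at most $2^R\varepsilon^{(1-\beta)R}=(4\varepsilon)^R$, because $\varepsilon^{-\beta}=2$. The total is at most $n2^{-R}\le n^{-2}$. $\diamondsuit$

For an admissible pair $(r,P)$, put $t_0=0$, and let $t_{j+1}$ be the least index $i\ge t_j+R$ with $X_i\ge0$, if there is one. When $t_{j+1}$ exists, call the arcs $e_{t_j+1},\dots,e_{t_j+R}$ the *$j$-th window*. Let $E_j$ be the event that:

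- $P$ is a shortest path, and $X_i<\eta$ for all $i$;
- $t_j$ exists;
- each of the windows $0,\dots,j-1$ has at least $\beta R$ loose arcs.

**Property 4:** $\Pr(E_j)\le(1+\beta)^{-j}\Pr(P\text{ is shortest})$.

**Proof:** The case $j=0$ is clear, and $E_{j+1}\subseteq E_j$. For $1\le l\le R$, let $E_{j+1}^l$ be the part of $E_{j+1}$ in which $e_{t_j+l}$ is loose. On this set, let $\Psi_l$ be the map which subtracts $\varepsilon$ from the coordinate of that arc.

Apply Property 2. After the subtraction $P$ is still shortest, and no $X_i$ has increased. The values $X_0,\dots,X_{t_j}$ are unchanged, and hence so are $t_0,\dots,t_j$. The windows $0,\dots,j-1$ lie within $P[0,t_j]$, so they are untouched. Every $X_i$ with $i\ge t_j+R$ was below $\eta$ and has fallen by at least $\eta$. It is now negative, so $t_{j+1}$ no longer exists. Thus $\Psi_l$ maps $E^l_{j+1}$ into $E_j\setminus E_{j+1}$.

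On each set $\{t_j=t\}$ the map $\Psi_l$ is a translation. Since it preserves $t_j$, the images of these sets are disjoint. It follows that

$$\Pr(E_{j+1}^l)\le\Pr(E_j)-\Pr(E_{j+1}).$$

Each point of $E_{j+1}$ belongs to at least $\beta R$ of the $R$ sets $E^l_{j+1}$. Summing over $l$ and dividing by $R$, we obtain $(1+\beta)\Pr(E_{j+1})\le\Pr(E_j)$. $\diamondsuit$

**Theorem 1:** In the bounded density model, with probability at least $1-1/n$, every node $r$ and every shortest path $P$ satisfy

$$K_r(P)\le\kappa\,\bigl(1+8d\phi\,\bar c(P)\bigr),$$

and also $K_r(P)<\kappa$ if $\bar c(P)<\eta$. In particular, for all $r\neq s$, every path of $T_s$ has at most $\kappa(1+8d\phi\rho)$ switches.

**Proof:** We have $(1+\beta)^J\ge2^{\beta J}\ge n^5$. By Property 4 and (4), the probability that $E_J$ occurs for some admissible pair is at most $n^{-2}$. Assume that it occurs for none, and that the conclusion of Property 3 holds. This has probability at least $1-2n^{-2}\ge1-1/n$.

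First let $\bar c(P)<\eta$, and let $P'$ be the part of $P$ which starts at its first entry. By Property 1(b), the values $X_i$ of $P'$ are all below $\eta$, and they are nonnegative at the entries. All the windows have enough loose arcs, but $E_J$ does not occur, so $t_J$ does not exist. The indices of the entries therefore lie in at most $J$ intervals $[t_j,t_j+R-1]$.

Let $e_i$ be a switch of $P$, and take the entry $v_j$ given by Property 1(a). Then $c(P[i,j])<\eta$, so $P[i,j]$ has no loose arc, and $j-i<R$. Hence the indices of the switches lie in at most $J$ intervals of $2R-1$ integers each. This gives $K_r(P)<\kappa$.

For a general $P$, repeatedly cut off the shortest prefix whose reduced cost is at least $\eta$. We obtain at most $\bar c(P)/\eta$ pieces, and a remainder of reduced cost below $\eta$. Without its last arc, each piece is a shortest path of reduced cost below $\eta$, so it has at most $\kappa$ switches in all. The bound follows, and the last statement comes from (1). $\diamondsuit$

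Since the theorem holds for all origins at once, they may be chosen after the costs are known.

### 3.3 Laplace perturbations

Under (2) every arc can be lowered by any amount. This removes both the degree and the logarithmic factors multiplying $\bar c(P)$.

For an admissible pair $(r,P)$, call an index $i\ge1$ a *record* if $X_i>X_j$ for all $j<i$. Let $\nu$ be the number of records and let $M=\max_iX_i$. Define

$$w_k=\mathbb E\bigl[\mathbf 1\{P\text{ is shortest},\ \nu=k\}\,\exp(-5M/\sigma)\bigr].$$

**Property 5:** If the costs satisfy (2), then $w_k\le w_{k-1}/4$ for every $k\ge1$.

**Proof:** By (2), the function $F_e(t)\exp(-t/\sigma)$ is nonincreasing. So $f_e(\tau+y)\le F_e(\tau)\exp(y/\sigma)/\sigma$ for $y\ge0$, and

$$\int_0^\infty \exp(-5y/\sigma)f_e(\tau+y)\,dy\le F_e(\tau)/4 . \tag{5}$$

Regard the index 0 as record number 0. For $0\le t<h$, consider the outcomes in which $P$ is shortest and record number $k-1$ is at $t$. Let $B_t$ consist of those with $\nu=k$, and $B'_t$ of those with $\nu=k-1$.

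Fix all the costs except the cost $z$ of $e=e_{t+1}$, and suppose that some value of $z$ gives an outcome in $B_t$. The values $X_0,\dots,X_t$ do not depend on $z$, while

$$\max_{i>t}X_i=X_t+z-\tau$$

for a finite constant $\tau$.

Every value of $z$ which gives an outcome in $B_t$ exceeds $\tau$, and for it $M=X_t+z-\tau$. On the other hand, by Property 2, every $z\le\tau$ gives an outcome in $B'_t$, with $M=X_t$.

Now apply (5) and integrate over the other costs. The contribution of $B_t$ to $w_k$ is at most a quarter of the contribution of $B'_t$ to $w_{k-1}$. The events $B_t$ cover the event defining $w_k$, and the events $B'_t$ are disjoint, so summing over $t$ proves the claim. $\diamondsuit$

**Theorem 2:** Let the costs be independent and satisfy (2). With probability at least $1-1/n$, either some arc costs less than $\sigma$, or every node $r$ and every shortest path $P$ satisfy

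$$K_r(P)\le 9\,\bar c(P)/\sigma+4\log n+2 .$$

**Proof:** By Property 5, $\sum_k2^kw_k\le2w_0\le2\Pr(P\text{ is shortest})$. Sum over the admissible pairs, and use (4) and Markov's inequality. With probability at least $1-1/n$, every admissible pair with $P$ shortest has $2^\nu\exp(-5M/\sigma)\le2n^4$, and hence

$$\nu\le8M/\sigma+4\log n+1. \tag{6}$$

Assume this, and assume that all the costs are at least $\sigma$. We count two kinds of switches of a shortest path $P$.

*Switches whose head is an entry.* Let $P'$ be the part of $P$ which starts at its first entry. The arc of $P$ leading to any later entry is not in $T_r$, so it has positive reduced cost. By Property 1(b), each later entry gives a record of $P'$, and $M\le\bar c(P)$ for $P'$. By (6), $P$ has at most $8\bar c(P)/\sigma+4\log n+2$ entries.

*The other switches.* For each such switch $e_i$, Property 1(a) gives $j>i$ with $\sigma(j-i)\le\bar c(P[i,j])$. Take the least such $i$ with its $j$, then the least such $i'\ge j$ with its $j'$, and so on. The subpaths obtained are arc-disjoint, and the intervals $[i,j),[i',j'),\dots$ contain the indices of all these switches. Their number is thus at most $\bar c(P)/\sigma$. $\diamondsuit$

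**Corollary 1:** In the Laplace model, with probability at least $1-2/n$, all the costs are positive and, for all $r\ne s$, every path of $T_s$ has at most $13\rho/\sigma$ switches.

**Proof:** With probability at least $1-1/(2n)$, all the costs are at least $\sigma\ln n\ge\sigma$. Then $\rho/\sigma\ge2\ln n$, and so $4\log n+2\le4\rho/\sigma$. Apply Theorem 2 and (1). $\diamondsuit$

## 4 A dual algorithm with tentative labels

### 4.1 The typical iteration

The algorithm combines two known devices. One is the propagation of upper bounds down the old tree, as in the values $\delta_j^*$ of Nguyen, Pallottino and Scutellà (1999). The other is the use of label-correcting rounds within a bucket, as in $\Delta$-stepping. What is new is the bound on the number of rounds.

The nodes are divided into a set $N_s$, for which $D_j$ is known, and a set $N_r$ of *external* nodes. For an external node $j$, let

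$$\delta_j=\min\{D_i+\bar c_{ij}:(i,j)\in A,\ i\in N_s\}.$$

At the start all the nodes are external, with $\delta_s=0$ and $\delta_j=\infty$ for $j\neq s$. A step $\theta\in(0,\infty]$ is fixed, and the following iteration is repeated until $N_r$ is empty.

**Typical iteration**

- Compute $\Delta=\min\{\delta_j:j\in N_r\}$. Every external node starts with label $\ell_j=\infty$.
- Repeat the following *round* until no label changes:
  - for $j\in N_r$, let the offer $o_j$ be the least of $\delta_j$ and the values $\ell_i+\bar c_{ij}$ with $(i,j)\in A$ and $i\in N_r$; replace it by $\infty$ unless $o_j<\Delta+\theta$;
  - for $j\in N_r$, let $\ell_j$ be the least offer made to $j$ or to an ancestor of $j$ in $T_r$.
- Move $W=\{j\in N_r:\ell_j<\infty\}$ to $N_s$, record $D_j=\ell_j$ for its nodes, and update the values $\delta_j$.

At the end, the values $\pi_j+D_j$ are optimal potentials for $s$, and $T_s$ consists of the arcs whose new reduced cost is zero.

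The table shows the labels on the comb with $k=3$ and $\sigma=1/8$, for $\theta=\infty$. A fifth round changes nothing.

| round | $r$ | $s$ | $u_1$ | $u_2$ | $u_3$ |
|---|---|---|---|---|---|
| 1 | $\infty$ | 0 | $\infty$ | $\infty$ | $\infty$ |
| 2 | 6 | 0 | 1 | 6 | 6 |
| 3 | 6 | 0 | 1 | 2 | 6 |
| 4 | 6 | 0 | 1 | 2 | 3 |

### 4.2 Correctness and complexity

**Property 6:** Let the costs be positive and the shortest paths unique. Let $K$ be the largest number of switches of a path $P$ of $T_s$ with $\bar c(P)<\theta$. Then the algorithm is correct, and performs at most $1+\rho/\theta$ iterations of at most $K+2$ rounds each.

**Proof:** Assume inductively that the recorded values are correct, and that $N_s$ consists of the nodes whose $D_j$ is below some threshold. Then the ancestors in $T_r$ of an external node are external. Every finite $\delta_j$, offer or label is the reduced cost of a walk from $s$ to $j$, so it is at least $D_j$. A round is a monotone operation on the labels, which start at $\infty$, so the labels never increase.

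Let $j$ be external. The external nodes on the shortest path from $s$ to $j$ form a final subpath $P$, whose first node $w$ has $\delta_w=D_w$. In particular $\Delta=\min\{D_j:j\in N_r\}$.

If $D_j<\Delta+\theta$, then $\bar c(P)=D_j-D_w<\theta$. By induction on $t$, after round $t$ we have $\ell_v=D_v$ for every node $v$ of $P$ preceded on $P$ by fewer than $t$ switches. Indeed, in round $t$ the first node of the $t$-th tree piece of $P$ receives its correct offer. The other nodes of that piece are its descendants, and have the same value of $D$.

So all these labels are correct after $K+1$ rounds, and the next round changes nothing. If an earlier round changes nothing, the labels are already final. Hence $W=\{j\in N_r:D_j<\Delta+\theta\}$, which completes the induction. Each iteration raises $\Delta$ by at least $\theta$, and $0\le\Delta\le\rho$ by (1). $\diamondsuit$

After an iteration the values $\pi_j+\min\{D_j,\Delta+\theta\}$ are known for all $j$, and they are feasible potentials. The method is thus a dual ascent, with tentative labels only inside an iteration.

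Parallel time and work below refer to a CREW PRAM with unit cost addition, subtraction and comparison of reals. We use the standard routines for sorting, prefix computations, tree numbering and pointer jumping, which take $O(\log z)$ time and $O(z\log z)$ work on $z$ items [JáJá, 1992].

**Theorem 3:** Given $T_r$ and $\pi$, the following bounds on computing $T_s$ hold simultaneously for all $r\ne s$.

(a) In the bounded density model, take $\theta=1/(8d\phi)$. With probability at least $1-1/n$, there are at most $(\kappa+1)(1+8d\phi\rho)$ rounds, the work is $O(m\log^3n\log d)$, and the parallel time is $O((1+d\phi\rho)\log^4n\log d)$.

(b) Take $\theta=\infty$, which requires no knowledge of the distributions. With probability at least $1-2/n$, there are at most $\kappa(1+8d\phi\rho)+2$ rounds in the bounded density model, and at most $13\rho/\sigma+2$ in the Laplace model. A round can be performed in $O(m)$ sequential time, by one pass over the arcs with $O(n)$ numbers in memory. It can also be performed in $O(\log n)$ parallel time with $O(m\log n)$ work.

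**Proof:** The numbers of rounds follow from Property 6, Theorem 1 and Corollary 1. In (b), a round takes a minimum over the arcs entering each node, and then a minimum along each path of $T_r$ from the root. This gives the stated costs.

For (a), number the nodes in preorder of $T_r$, so that subtrees become intervals. Keep a balanced binary tree over these numbers. For each of its ranges, store whether it contains an external node, and the least $\delta_j$ of such a node.

By descending this tree level by level, we can list the external nodes with $\delta_j<\Delta+\theta$. We can also list the external nodes in a family of disjoint intervals, each containing at least one of them. Listing $z$ nodes takes $O(z\log n)$ work and $O(\log^2n)$ time.

A round is performed as follows. Generate the offers from the nodes with $\delta_j<\Delta+\theta$ and from the arcs leaving nodes with finite labels, and combine them by sorting. Select the maximal subtrees whose roots have finite offers, by a prefix maximum on their intervals. List their external nodes, and compute the labels by pointer jumping within these subtrees.

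Every node which is listed or scanned belongs to the final set $W$ of the iteration. If $m_W$ arcs have their tail in $W$, a round thus takes $O((|W|+m_W)\log n)$ work and $O(\log^2n)$ time. The same bounds cover the updates at the end of the iteration. The sets $W$ are disjoint and each iteration has at most $\kappa+1$ rounds, so the total work is $O(\kappa m\log n)$. $\diamondsuit$

## 5 Lower bounds

### 5.1 The earlier hanging algorithms

Random costs alone do not give the earlier algorithms a polylogarithmic number of iterations. We need only the following facts about the algorithm of Nguyen, Pallottino and Scutellà (1999), contained in their Theorem 1 and condition (11).

At the start, $N_s$ consists of $s$ and its descendants in $T_r$. Each iteration moves whole subtrees of the external part of $T_r$. If the subtree rooted at $j$ is moved, all its nodes $i$ have $D_i=\delta_j$, and

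$$\Delta\le\delta_j\le\Delta+\alpha_j^*. \tag{7}$$

Here $\alpha_j^*$ is the least reduced cost of a non-tree arc which has an external tail and enters $j$ or an ancestor of $j$. The two classical algorithms move a subtree with $\delta_j=\Delta$, so they obey the same rules.

**Theorem 4:** There are arbitrarily large instances of the bounded density model, with $d=3$, $\phi=1$ and $\rho\le4$, on which every algorithm obeying these rules takes $\Omega(n^{2/3})$ iterations in expectation.

**Proof:** For a large integer $L$, let $Q=\lceil10L^{3/2}\rceil$. The nodes are $s$, $r=z_0,z_1,\dots,z_L$, $y_1,\dots,y_L$ and $x_1,\dots,x_Q$. The costs are uniform in the following intervals.

| arcs | interval |
|---|---|
| $(r,s)$, $(s,r)$ | $[1,2]$ |
| $(z_{i-1},z_i)$ | $[0,2]$ |
| $(z_{i-1},y_i)$, $(y_i,z_i)$, $(z_L,x_l)$ | $[0,1]$ |
| $(s,x_l)$ | $[\mu-5\sqrt L,\ \mu+5\sqrt L]$ |
| arcs of the path $(x_1,\dots,x_Q,r)$ | $[10L,10L+1]$ |

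Here $\mu$ is the mean of $Z=\pi_{z_L}$, a sum of $L$ independent identically distributed variables in $[0,2]$. Since $\mu=\Theta(L)$, all the costs are nonnegative for large $L$. The arcs of the last row lie on no shortest path from $r$ or $s$. We have $2\le\rho\le4$, and $D_j=\rho$ at all the nodes $z_i$ and $y_i$.

For each $i$, the two routes from $z_{i-1}$ to $z_i$ differ in cost by at most $1/L$ with probability at least $1/(2L)$, independently. Also $\mathrm{Var}(Z)\le L$. So, with probability at least $1-e^{-1/2}-1/16>0.33$, both of the following hold:

- some non-tree arc entering a node $z_i$, $i\geq1$, has reduced cost at most $1/L$;
- $|Z-\mu|\le4\sqrt L$.

Fix such an outcome of all the costs except those of the arcs $(s,x_l)$. The variables

$$\xi_l=c_{rs}+c_{sx_l}-Z-c_{z_Lx_l}$$

are independent, and each is uniform on an interval of length $10\sqrt L$ which contains $[0,1]$. Divide $(0,1)$ into $L$ open intervals of length $1/L$. Each of them contains some $\xi_l$ with probability at least $1-1/e$.

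If $0<\xi_l<1$, then $x_l$ is a child of $z_L$ in $T_r$, and $D_{x_l}=\xi_l$. Its proper ancestors have $D_j=\rho$, so $x_l$ must be moved as the root of a subtree.

At the start of that iteration all the $z_i$ are external, being ancestors of $x_l$. So are all the $y_i$, since the only arc entering $y_i$ comes from its parent $z_{i-1}$. Hence $\alpha^*_{x_l}\le1/L$, and (7) gives $\Delta\le\xi_l\le\Delta+1/L$.

One iteration therefore serves at most two of the $L$ intervals. The expected number of iterations is at least $0.33(1-1/e)L/2>L/10$, while $n=\Theta(L^{3/2})$. $\diamondsuit$

On these instances the algorithm of Section 4 takes $O(\log^2n)$ rounds with high probability.

### 5.2 Paths with many switches

**Theorem 5:** In each of the following cases there are arbitrarily large instances in which, with probability at least $1/2$, some path of $T_s$ has the stated number of switches:

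(a) at least $\rho/(64\sigma)$, in the Laplace model, for every $\sigma$;

(b) at least $d\phi\rho/128$, in the bounded density model, for every $\phi$ and every even $d$, using parallel arcs if $d>2$;

(c) $\Omega(\log n/\log\log n)$, in the bounded density model with $d=3$, $\phi=1$ and $\rho\le4$.

**Proof:** Take the comb of Section 2.1 and its path $P=(u_0,\dots,u_k)$. Put

$$Y_i=c_{rs}+c(P[0,i])-c_{ru_i},$$

so that $Y_0=0$. Suppose that the costs are positive. If $Y_i>Y_j$ for all $j<i$, then $(r,u_i)$ belongs to $T_r$, and $(u_{i-1},u_i)$ is a switch. If $Y_i<c_{rs}+c_{sr}$ for all $i\ge1$, then $P$ is a shortest path.

Add to the costs of the comb independent noises $\zeta_e$ with $\mathbb E\exp(|\zeta_e|/(2\sigma))\le2$. For $t=i-j>0$, the difference $Y_i-Y_j$ equals $8\sigma t$ plus a signed sum of $t+2$ distinct noises. By the exponential Markov inequality, it is nonpositive with probability at most $2^{t+2}e^{-4t}$. These bounds add up, over $t\ge1$, to less than $0.153$. There are three ways to fail:

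- More than $k/2$ indices $i$ have $Y_i\le Y_j$ for some $j<i$. By Markov's inequality, this has probability at most $0.306$.
- Some $Y_i$ with $i\ge1$ is at least $c_{rs}+c_{sr}$. The difference $c_{rs}+c_{sr}-Y_i$ is a constant $2b-8\sigma i\ge8\sigma i$ plus a signed sum of $i+2$ distinct noises. So this has probability at most $0.153$.
- Some $|\zeta_e|$ is at least $b$. This has probability at most $2(2k+3)e^{-4k}<0.005$.

With probability above $1/2$ none of them occurs. Then the costs are positive, $\rho\le4b=32\sigma k$, and $P$ is a shortest path with at least $k/2\ge\rho/(64\sigma)$ switches.

For (a), Laplace noise satisfies the moment condition, and all the nominal costs are at least $8\sigma k\ge\sigma\ln(mn^2)$.

For (b), take $\sigma=2/(d\phi)$ and replace each arc by $d/2$ parallel copies, each with noise uniform in $[0,1/\phi]$. The least of these noises is stochastically dominated by an exponential variable of mean $\sigma$, so it satisfies the moment condition.

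For (c), take $Q=k!(k+2)^k$ combs sharing $r$, $s$ and the two arcs between them. Replace the arcs $(u_k,r)$ by a single path through the last nodes of the combs to $r$, with costs uniform in $[10k,10k+1]$. Let the other costs be uniform in $[1,2]$ between $r$ and $s$, in $[0,1]$ on the arcs $(u_{i-1},u_i)$, and in $[0,k+2]$ on the arcs $(r,u_i)$, $i\ge1$.

Condition on all the costs except those of the last group. The variables $Y_i$, $i\ge1$, of all the combs are then independent, and each is uniform on an interval of length $k+2$ containing $[0,1]$. A given comb satisfies $0<Y_1<\dots<Y_k<1$ with probability $1/Q$, so some comb does with probability at least $1-1/e$. Its path is shortest and has $k$ switches. Since $n=kQ+2$, we have $k=\Theta(\log n/\log\log n)$. $\diamondsuit$

Corollary 1 is therefore tight up to a constant, and Theorem 1 is tight up to its factor $\kappa$ when parallel arcs are allowed. For bounded $d$ and $\phi\rho$, the exact order between $\log n/\log\log n$ and $\log^2n$ remains open.

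We conclude with symmetric networks, in which two opposite arcs share one random cost and different pairs are independent. Define $a_i$ by forbidding the arcs of $P$ in both directions. A simple path uses each random cost at most once, and the tree path to an entry uses no arc of $P$ in either direction. Hence Properties 1–6 and Theorems 1–3 hold with the same proofs.
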